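\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\List}{List}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{crl}[thm]{Corollary}

\title{Which Binary Classes Admit Adaptive and Consistent\\ Distributed Online Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ learners that classify separate data streams for $T$ rounds and exchange bits, using shared randomness. Kamp et al.\ call a protocol efficient if it keeps the loss bound of a serial learner and communicates in proportion to that bound, and they give such a protocol for linear models. We determine all binary classes on countable domains that have one. Our bounds are in expectation, allow logarithmic factors and an additive loss of $\tO(k)$, and do not restrict computation. If the learners sample from a common static distribution, an efficient protocol exists if and only if the class has finite Littlestone dimension. Its messages have logarithmic length, however large the inputs are. For every other class, any finite bit budget leaves regret $\Omega(kT^{1/4})$. If each learner has its own static distribution, an efficient protocol exists if and only if the class embeds into linear classifiers with a positive margin. For every other class, any finite bit budget leaves regret $\Omega(k\sqrt T)$. Both characterizations extend to time-variant distributions when the learners are served one after another within a round.
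\end{abstract}

\section{Introduction}

We consider a \defemph{distributed online learning system} in which $k$ local learners predict labels on their own streams for $T$ rounds. Working alone, they suffer a total regret of order $k\sqrt T$, whereas a serial learner that sees all inputs suffers only $\sqrt{kT}$. \citet{kamp14} proposed two criteria for a protocol that closes this gap. It is \defemph{consistent} if it keeps the serial loss bound, and \defemph{adaptive} if its communication is at most of order $k$ times that bound. They verified both for dynamic averaging of linear models on a common static distribution, and named the extension to more general settings as the central open task. \citet{kamp16} took this up for kernel models, where the difficulty is the size of the messages.

This difficulty is present throughout earlier work. Protocols for general classes transmit examples or hypotheses \citep{balcan12,daume12,kane19,filmus22}. They either charge one unit for such an object or pay a number of bits that grows with the domain. Protocols for distributed experts assume a finite class and pay for its size \citep{kanade12,woodruff26}. For norm-bounded linear models, random projections essentially remove the dependence on the dimension \citep{acharya19}. To our knowledge, it has been open for which classes the bits can be bounded in terms of the loss, independently of the size of the inputs.

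In this paper, we answer this question for binary classification, up to logarithmic factors and an additive loss of $\tO(k)$. If the streams share a distribution, the two criteria can be met for every class of finite Littlestone dimension and for no other class. The protocol rests on the fact that learners who sample from the same source can build a common vocabulary of hypotheses without communicating, even while the source drifts. They then describe their inputs in this vocabulary. The converse holds already for static distributions, where a serial learner needs only finite VC dimension. In particular, thresholds on the line have no consistent protocol with bounded communication.

If the streams may have different distributions, the criteria can be met only for classes that embed into large-margin linear classifiers. For all other online learnable classes, no finite bit budget improves the order of the worst-case regret over that of isolated learners. The restriction to linear models is thus unnecessary in the first case and, up to an embedding, necessary in the second.

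\section{Performance Bounds for General Hypothesis Classes}

In the following, $X$ is a countable domain with a fixed enumeration, $H\subseteq\{\pm1\}^X$ has at least two elements, and $N=kT\ge2$. A \defemph{scenario} is a family of distributions $\cD_{t,l}$ on $X\times\{\pm1\}$, fixed in advance and unknown to the learners. In round $t\in[T]$, learner $l\in[k]$ sees $x_{t,l}$, predicts $\hat y_{t,l}\in\{\pm1\}$, and then sees $y_{t,l}$. The inputs $(x_{t,l},y_{t,l})\sim\cD_{t,l}$ are independent. The scenario is \defemph{homogeneous} if $\cD_{t,l}$ does not depend on $l$, as in \citet{kamp14}, and \defemph{static} if it does not depend on $t$. Its \defemph{drift} is
\[
\Delta=\sum_{t=2}^T\sum_{l=1}^k \mathrm{TV}(\cD_{t-1,l},\cD_{t,l})\enspace ,
\]
where $\mathrm{TV}$ is the total variation distance. Rounds are \defemph{parallel} if all $k$ predictions are due before any label of the round is revealed. They are \defemph{sequential} if the learners are served in the order $1,\dots,k$ and may communicate in between.

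A \defemph{protocol} $P$ may depend on $H$, $k$ and $T$. The learners exchange self-delimiting bit strings with a coordinator, so a broadcast is paid for on each of the $k$ links. Delivery is instantaneous, and the only clock is the sequence of the $2N$ events at which an instance or a label arrives. All parties share a random seed and have unlimited computing power. We write $L_P$ for the expected number of mistakes, $C_P$ for the expected number of bits, and
\[
L^*=\inf_{h\in H}L(h)\enspace ,\qquad L(h)=\sum_{t=1}^T\sum_{l=1}^k\Pr[h(x_{t,l})\ne y_{t,l}]\enspace .
\]
The \defemph{regret} is $L_P-L^*$.

The \defemph{Littlestone dimension} $\Ldim(H)$ is the largest depth of a complete binary tree, with points at the inner nodes and opposite labels on the two edges below each, such that every root-to-leaf path agrees with some $h\in H$ \citep{littlestone88}. We set $\Ldim(\emptyset)=-1$. If $\Ldim(H)$ is finite, a serial learner has loss $L^*+\tO(\sqrt{L^*}+1)$ \citep{bendavid09}. Here and below, $\tO$ hides powers of $\log N$ and constants that depend only on $H$. Isolated learners send nothing, but they only guarantee $L^*+\tO(\sqrt{kL^*}+k)$. Centralizing the inputs, on the other hand, admits no bound on the number of bits when $X$ is infinite.

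We use the criteria of \citet{kamp14} in the following form. It allows for the loss $k$ of a single round, which in parallel rounds cannot be avoided up to a constant factor.

\begin{df}\label{df:eff}
A protocol, given for all $k$ and $T$, is \defemph{consistent} on a set of scenarios if on all of them
\[
L_P\le L^*+\tO\big(\sqrt{L^*}+k\big)\enspace .
\]
It is \defemph{adaptive} if on all of them
\[
C_P\le\tO\big(k(L^*+k)\big)\enspace ,
\]
and \defemph{efficient} if it is both.
\end{df}

Parallel rounds and arbitrary drift together rule out consistency even with unlimited communication (cf.\ \citealp{patel23}). To see this, take a point on which two hypotheses differ and give it to all learners with the same label, chosen at random for each round. The regret is then $\Omega(k\sqrt T)$. We therefore treat arbitrary drift in sequential rounds, and pass to parallel rounds as follows.

\begin{lm}\label{lm:parallel}
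Let $P$ be a protocol for sequential rounds that does not communicate between the arrival of an instance and the prediction for it. Then there is a protocol for parallel rounds with communication $C_P$ and loss at most $L_P+k+\Delta$.
\end{lm}
\begin{proof}
After the labels of a round are revealed, simulate that round of $P$. At step $(t,l)$ of the simulation, learner $l$ holds a randomized prediction rule that is independent of its inputs in rounds $t$ and $t+1$. It uses this rule for its real prediction in round $t+1$. The expected loss of the rule changes by at most $\mathrm{TV}(\cD_{t,l},\cD_{t+1,l})$, and the first round costs at most $k$.
\end{proof}

\section{An Adaptive and Consistent Protocol for Littlestone Classes}\label{sec:upper}

In this section, $d=\Ldim(H)$ is finite, the scenario is homogeneous, and $\mu_t$ is the distribution of the instances in round $t$. The protocol has three parts. Each learner derives a vocabulary from its own past instances. It encodes each new instance in that vocabulary. Finally, the learners run a common weighting algorithm on the codes and report only a loss-dependent fraction of them.

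\paragraph{Lists of hypotheses.}
Let $\Hbar$ consist of all $g:X\to\{\pm1\}$ that agree, on each set of at most $d+1$ points, with some member of $H$ (cf.\ \citealp{chase20}). Then $\Ldim(\Hbar)=d$, because a path in a tree of depth $d+1$ involves at most $d+1$ points.

For a nonempty $V\subseteq\Hbar$, let $g_V(x)$ be the label $b$ that maximizes $\Ldim\{h\in V:h(x)=b\}$, with ties resolved to $+1$. This is the prediction of Littlestone's standard optimal algorithm. The two restrictions cannot both have dimension $\Ldim(V)$, so
\begin{equation}\label{eq:drop}
V^x=\{h\in V:h(x)\ne g_V(x)\}\quad\text{satisfies}\quad\Ldim(V^x)<\Ldim(V)\enspace .
\end{equation}
For a set $S\subseteq X$ of at most $T$ points, put $\cV_0(S)=\{H\}$. Let $\cV_{i+1}(S)$ consist of the nonempty classes $V^x$ with $V\in\cV_i(S)$, where $x$ is
\begin{enumerate}
\item[(a)] a point of $S$, or
\item[(b)] the first point at which $g_V$ differs from $g_{V'}$, for some $V'\in\cV_i(S)$ with $g_{V'}\ne g_V$, or
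\item[(c)] in case $g_V\notin\Hbar$, one of at most $d+1$ points, fixed in advance for $V$, on which $g_V$ agrees with no member of $H$.
\end{enumerate}
Rule (b) is the tournament step that \citet{bun20} introduced for globally stable learning. Rule (c) plays the role of irreducibility in \citet{ghazi21}. Define
\[
\List(S)=\{g_V: V\in\cV_i(S),\ 0\le i\le d\}\cap\Hbar\enspace .
\]
All these families grow with $S$, and only countably many classes occur in them altogether. By \eqref{eq:drop}, $\cV_{d+1}(S)$ is empty. By induction, each $V\in\cV_i(S)$ lies in $\cV_i(S')$ for some $S'\subseteq S$ with $|S'|\le2^i$. Moreover, $|\cV_{i+1}(S)|\le(T+d+2)|\cV_i(S)|^2$. Hence $|\cV_i(S)|\le(T+d+2)^{2^i-1}$ and
\[
|\List(S)|\le K:=(T+d+2)^{2^d}\enspace .
\]

Let $S_t^\rho$ be the random set to which each round $s<t$, independently and with probability $\rho$, contributes a point drawn from $\mu_s$. Let $R$ be the least multiple of $12$ with $R\ge\max\{2^{d+11},100\ln(400KN^2)\}$, so that $R\le2^{\bigO(d)}\log N$. The \defemph{popularity} of a hypothesis $g$ in round $t$ is
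\[
p_t(g)=\Pr\big[g\in\List(S_t^{1/R})\big]\enspace .
\]
The main step is to show that popular hypotheses can stand in for any $h\in H$, whatever the drift.

\begin{lm}\label{lm:popular}
For every $h\in H$ there is a deterministic sequence $g_1,\dots,g_T\in\Hbar$ that changes at most $d$ times and satisfies $p_t(g_t)\ge1/6$ for all $t$ and
\[
\sum_{t=1}^T\mu_t(g_t\ne h)\le2\cdot16^dR\enspace .
\]
\end{lm}
\begin{proof}
Call a property of finite sets \emph{local} if it is preserved under supersets and, whenever it holds for a set, holds for a subset of at most $2^d$ points. We first prove an amplification step.
\begin{quote}
$(*)$ Let $\rho\le1/R$. If each of two local properties holds for $S_t^\rho$ with probability at least $1/6$, then both hold for $S_t^{16\rho}$ with probability at least $1/2$.
\end{quote}
Take $16$ independent copies of $S_t^\rho$. Merge them by keeping, for each round, the point of the first copy to which that round contributes. The result is distributed as $S_t^{\rho'}$ for some $\rho'\le16\rho$. Each property is missing from all copies with probability at most $(5/6)^{16}<1/8$. For each copy and each of the two properties that it has, select at most $2^d$ rounds whose points witness the property, as a function of that copy alone. The probability that one of these rounds contributes to another copy is at most $15\cdot2^d\rho$. Summed over the $32$ pairs of a copy and a property, this is below $1/4$. So with probability at least $1/2$ both properties have a witness that survives the merge, which proves $(*)$.

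Put $\rho_i=16^{i-d}/R$ for $0\le i\le d+1$. Let $E_i$ be the property of $S$ that some $V\in\cV_i(S)$ contains $h$. Let $E_{i,g}$ be the property that some such $V$ has $g_V=g$. For $i\le d$ these properties, and unions of them, are local. Let $i(t)$ be the largest $i\le d+1$ for which $S_t^{\rho_i}$ has $E_i$ with probability at least $1/2$. Since $E_0$ always holds and $E_{d+1}$ never does, $0\le i(t)\le d$. Also, $i(t)$ is nondecreasing in $t$. Fix a maximal interval $[t_1,t_2]$ on which $i(t)=i$. We find one hypothesis $g$ that serves for the whole interval.

First, some $E_{i,g}$ has probability at least $1/6$ for $S_{t_1}^{\rho_i}$. Otherwise, collect the countably many candidates $g$ one at a time, until the union of their properties $E_{i,g}$ first has probability at least $1/6$. This probability is below $1/3$, so the union over the remaining candidates also has probability at least $1/6$. By $(*)$, with probability at least $1/2$ the family $\cV_i(S_{t_1}^{\rho_{i+1}})$ has two members $V,V'$ that contain $h$ and satisfy $g_V\ne g_{V'}$. At the first point where these differ, $h$ disagrees with one of them. Rule (b) then gives $E_{i+1}$, contradicting $i(t_1)=i$. Fix such a $g$.

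Second, $g\in\Hbar$. Otherwise $E_{i,g}$ implies $E_{i+1}$ by rule (c), and $(*)$, with both properties equal to $E_{i,g}$, gives the same contradiction. As $\rho_i\le1/R$, it follows that $p_t(g)\ge1/6$ for all $t\ge t_1$.

Third, $\sum_{s<t_2}\mu_s(g\ne h)<1/\rho_i$. Otherwise $S_{t_2}^{\rho_i}$ contains a point at which $g\ne h$ with probability at least $1-1/e$. It also has $E_{i,g}$ with probability at least $1/6$. These two local properties together imply $E_{i+1}$ by rule (a), so $(*)$ contradicts $i(t_2)=i$.

Set $g_t=g$ on $[t_1,t_2]$. There are at most $d+1$ intervals, and the total disagreement with $h$ is at most $\sum_{i=0}^d(1+1/\rho_i)\le2\cdot16^dR$.
\end{proof}

\paragraph{Vocabularies.}
A learner does not know the popularities, so it tests for them by splitting its data and counting. Such splitting is also used in private learning of Littlestone classes \citep{ghazi21,lyu25}. Each learner gives each of its rounds an independent uniform color in $[R]$. Let $S_{t,l}$ be the set of instances of learner $l$ before round $t$, and let $S_{t,l,c}$ be the set of those from rounds of color $c$. The \defemph{vocabulary} $\Gamma_{t,l}$ consists of the hypotheses that lie in $\List(S_{t,l,c})$ for at least $R/12$ colors $c$. Vocabularies need not coincide. It suffices that every learner knows every hypothesis that another one might use.

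\begin{lm}\label{lm:vocab}
With probability at least $1-1/(2N)$, for all $t$, $l$ and $l'$,
\[
\{g:p_t(g)\ge1/6\}\subseteq\Gamma_{t,l}\subseteq\{g:p_t(g)\ge1/100\}\subseteq\List(S_{t,l'})\enspace .
\]
\end{lm}
\begin{proof}
Fix $t$, $l$ and $g$, and let $I_c$ indicate that $g\in\List(S_{t,l,c})$. Then $\E I_c=p:=p_t(g)$. We claim that
\[
\E\prod_cf_c(I_c)\le\prod_c\E f_c(I_c)
\]
for nonnegative functions $f_c$ that are all nondecreasing or all nonincreasing. To see this, draw in advance an independent point from $\mu_s$ for each round $s$ and each color, and let the color of round $s$ select the real instance. Given these points, $I_c$ is a nondecreasing function of the set of rounds of color $c$. The indicators of a balls-and-bins experiment are negatively associated \citep{dubhashi98}, so the inequality holds conditionally. The $c$-th factor on its right side depends only on the points drawn for color $c$. These factors are independent, and the claim follows by taking expectations.

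In particular, Chernoff bounds apply to $\sum_cI_c$. If $p\ge1/6$, then $g\notin\Gamma_{t,l}$ with probability at most $e^{-R/48}$. If $p\ge1/100$, then $g\notin\List(S_{t,l})$ with probability at most $(1-p)^R\le e^{-R/100}$. If $p<1/100$, then $12ep<1/e$, and $g\in\Gamma_{t,l}$ with probability at most
\[
\binom{R}{R/12}p^{R/12}\le(12ep)^{R/12}\le89\,p\,e^{-R/12}\enspace .
\]
Since $\sum_gp_t(g)\le K$, these failure probabilities sum over all $g$ to at most $(6+100+89)Ke^{-R/100}\le1/(2N^2)$. A union bound over the $N$ pairs $(t,l)$ completes the proof.
\end{proof}

\paragraph{Codes.}
For a point $x$ and a finite $Q\subseteq\Hbar$, let $x_Q$ be the first point of $X$ with $g(x_Q)=g(x)$ for all $g\in Q$. Anyone who knows $Q$ and the values $g(x)$, $g\in Q$, can compute $x_Q$. The next lemma is the sample compression scheme of \citet{moran16}, with points and hypotheses exchanged.

\begin{lm}\label{lm:code}
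There is an $m\in\bigO(d)$ such that, for every finite $\Gamma\subseteq\Hbar$ and every $x\in X$, there are sets $Q_1,\dots,Q_m\subseteq\Gamma$ of size $\bigO(2^d)$ with the following property. Every $g\in\Gamma$ takes the value $g(x)$ on more than half of $x_{Q_1},\dots,x_{Q_m}$.
\end{lm}
\begin{proof}
We may assume $\Gamma\ne\emptyset$. The VC dimension of $\Gamma$ is at most $d$, so the sets $\{g\in\Gamma:g(x')\ne g(x)\}$, $x'\in X$, form a system of VC dimension below $2^{d+1}$ \citep{assouad83}. By the $\varepsilon$-net theorem \citep{haussler87}, for each distribution on $\Gamma$ some $Q$ of size $\bigO(2^d)$ meets all these sets that have mass above $1/3$. The set belonging to $x_Q$ misses $Q$ and thus has mass at most $1/3$. By the minimax theorem, there is a random $Q$ of this size with $\Pr[g(x_Q)\ne g(x)]\le1/3$ for every $g\in\Gamma$. By uniform convergence \citep{vapnik71}, with positive probability $m\in\bigO(d)$ independent draws estimate all these probabilities within $1/8$.
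\end{proof}

Learner $l$ applies the lemma to $\Gamma_{t,l}$ and $x_{t,l}$, choosing the sets by a fixed rule. We call $(x_{Q_1},\dots,x_{Q_m})$ the \defemph{code} of the instance. The shared seed assigns an independent uniform \defemph{name} of $\lceil\log_2(Nk^2K^2)\rceil$ bits to each hypothesis that can occur in a list. To \defemph{report} an input, the learner broadcasts its label and, for each $j$, the names of the $g\in Q_j$ together with the values $g(x_{t,l})$. This takes $2^{\bigO(d)}\log N$ bits per link. A receiver $l'$ looks the names up in $\List(S_{t,l'})$ and computes the code. If this fails, it uses an arbitrary code.

\paragraph{Selective reporting.}
We describe the last part for an arbitrary sequence of codes and labels $(c_n,y_n)$, $n\in[N]$. An \defemph{expert} maps the list of codes reported so far and the current code to a label. A finite set $\cE$ of experts \defemph{covers} the labels $a_1,\dots,a_N$ if for all $n_1<\dots<n_r$ some $e\in\cE$ satisfies
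\[
e(c_{n_1},\dots,c_{n_{j-1}};c_{n_j})=a_{n_j}\quad\text{for all }j\le r\enspace .
\]
Let $A\ge\max\{1,\ln|\cE|\}$. All learners keep scores $s(e)$, which are initially zero. After $r$ reports, they use the rate $\eta=\sqrt{A/(16A+r)}\le1/4$ and normalized weights proportional to $\exp(-\eta s(e))$.

If the experts voting for a label have weight $q$, the current learner predicts that label with probability $(q-\eta)/(1-2\eta)$, clipped to $[0,1]$. The probabilities of the two labels sum to one. Once the true label is known, let $p$ be the weight of the experts that were wrong. If $p>\eta$, the step is called \emph{active}, and the learner reports its input with probability $p$. On a report, every learner computes $p$ and adds $1/p$ to the scores of the wrong experts. This is exponential weighting with importance sampling, and the sampling rule is close to that of \citet{castro23}.

\begin{lm}\label{lm:hedge}
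Fix the codes and labels, and suppose that all reports are decoded correctly. If $\cE$ covers $a_1,\dots,a_N$ and $\Lambda=|\{n:a_n\ne y_n\}|$, then in expectation there are at most $4\Lambda+20A$ reports and at most $\Lambda+18\sqrt{A\Lambda}+54A$ mistakes.
\end{lm}
\begin{proof}
The potential $\Phi=-\eta^{-1}\ln\big(|\cE|^{-1}\sum_{e}\exp(-\eta s(e))\big)$ starts at zero. By the power mean inequality, it does not decrease when $\eta$ decreases. At fixed $\eta$, a report increases it by
\[
-\frac1\eta\ln\Big(1-p\big(1-\exp(-\eta/p)\big)\Big)\ge\frac p\eta\big(1-\exp(-\eta/p)\big)\ge1-\frac{\eta}{2p}\enspace .
\]
At the end, $\Phi\le\min_es(e)+A/\eta$. By the covering property, $\min_es(e)$ is at most the sum of $\mathbf 1[a_n\ne y_n]/p_n$ over the reported steps, and this sum has expectation at most $\Lambda$. Let $\bar r$ be the expected number of reports. Jensen's inequality gives
\[
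U:=\E\sum_{n\text{ active}}(p_n-\eta_n/2)\le\Lambda+\sqrt{A(16A+\bar r)}\enspace .
\]
Now $\bar r=\E\sum_{n\text{ active}}p_n\le2U\le2\Lambda+2A+(16A+\bar r)/2$, so $\bar r\le4\Lambda+20A$.

Inactive steps cause no mistake. An active step causes one with probability at most $(p-\eta)(1+4\eta)\le p-\eta/2+4\eta p$. The quantity $\E\sum_{n\text{ active}}\eta_np_n$ is the expected sum of the rates at the reports, which is at most $2\sqrt{A\bar r}$. So the expected number of mistakes is at most
\[
U+8\sqrt{A\bar r}\le\Lambda+9\sqrt{A(4\Lambda+36A)}\le\Lambda+18\sqrt{A\Lambda}+54A\enspace .\qedhere
\]
\end{proof}

Our experts are those of \citet{bendavid09}, with restarts. An expert reads the points of the reported codes and then those of the current code, which makes at most $mN$ points. It is specified by at most $d$ \emph{restart positions} and at most $d(d+1)$ \emph{flip positions} in $[mN]$. It maintains a class $V$, which is set to $\Hbar$ at the beginning and before each restart position. Normally it labels the point $x$ by $g_V(x)$. At a flip position it labels $x$ by $-g_V(x)$ and replaces $V$ by $V^x$, unless that class is empty. Its vote is the majority of its labels on the current code. There are at most $(mN+1)^{d(d+2)}$ experts. This completes the protocol.

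\begin{thm}\label{thm:upper}
Let $\Ldim(H)=d<\infty$. There is a protocol for sequential rounds that, without knowing $L^*$, achieves in every homogeneous scenario
\begin{align*}
L_P&\le L^*+\bigO\big(d\sqrt{L^*\log N}\big)+2^{\bigO(d)}k\log N\enspace ,\\
C_P&\le2^{\bigO(d)}\,k\,(L^*+k\log N)\log N\enspace .
\end{align*}
The implied constants are absolute. For parallel rounds, the same bounds hold with $\Delta$ added to the loss.
\end{thm}
\begin{proof}
If $N\le d$, constant predictions without communication suffice. Otherwise we use the protocol above, with $A\in\bigO(d^2\log N)$. Choose $h$ with $L(h)\le L^*+1$, and take $g_1,\dots,g_T$ from Lemma~\ref{lm:popular}. At step $n=(t-1)k+l$, put $a_n=g_t(x_{t,l})$. Then
\begin{equation}\label{eq:Lambda}
\E\Lambda\le L^*+1+2\cdot16^dRk\enspace .
\end{equation}

All lists used for decoding are contained in $\bigcup_l\List(S_{T,l})$. This set has at most $kK$ elements and is independent of the names. So, with probability at least $1-1/N$, its elements have distinct names and the inclusions of Lemma~\ref{lm:vocab} hold. Fix inputs, colors and names for which this is the case. This fixes the codes and does not affect the coins for predicting and reporting. Every report is decoded correctly. Moreover, $g_t\in\Gamma_{t,l}$, so by Lemma~\ref{lm:code} the majority of $g_t$ on the code $c_n$ is $a_n$.

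The experts cover $a_1,\dots,a_N$. Given a subsequence of steps, place a restart wherever the corresponding $g_t$ changes, and place a flip wherever $g_V(x)\ne g_t(x)$. Then $V$ always contains $g_t$, so by \eqref{eq:drop} there are at most $d$ flips in each of the at most $d+1$ segments. The resulting expert labels all points as $g_t$ does and therefore votes $a_n$.

Thus Lemma~\ref{lm:hedge} applies. The excluded event adds at most one to the expected numbers of mistakes and of reports. By Jensen's inequality,
\[
L_P\le\E\Lambda+18\sqrt{A\,\E\Lambda}+54A+1\enspace ,\qquad C_P\le(4\E\Lambda+20A+1)\,2^{\bigO(d)}k\log N\enspace .
\]
Inserting \eqref{eq:Lambda} gives the two bounds. Predictions need no communication, so Lemma~\ref{lm:parallel} gives the claim for parallel rounds.
\end{proof}

\section{A Lower Bound for Infinite Littlestone Dimension}

Our lower bounds hold for both kinds of rounds, and they allow a learner to communicate after seeing its instance and before predicting. Their common source is that, with bounded communication, the expected prediction of a learner is linear in a fixed feature map of its own observations. This is a version of the factorization bound from communication complexity \citep{linial09}.

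Fix $t$, $l$ and $c>0$. Write $u=(x_{1,l},y_{1,l},\dots,x_{t,l})$ for the observations of learner $l$ before its $t$-th prediction. Let $\tilde y_{t,l}$ equal $\hat y_{t,l}$ if at most $c$ bits have crossed its link by then, and $0$ otherwise.

\begin{lm}\label{lm:kernel}
Let $B=(9N)^c$. There is a map $F$ into the unit ball of a Hilbert space, independent of the scenario, and a vector $G$ with $\|G\|\le B$, which depends on the scenario only through the distributions of the other learners, such that for every $u$
\[
\ip{F(u)}{G}=\E[\tilde y_{t,l}\text{ when learner $l$ is given }u]\in[-1,1]\enspace .
\]
\end{lm}
\begin{proof}
Let $\omega$ be all randomness of the protocol, and let $v$ be the inputs of the other learners. A history $\tau$ lists the bits on the link of learner $l$ up to the prediction, each with its direction and the number of events that preceded it. Each entry has at most $8N$ possible values, so there are at most $B$ histories of at most $c$ bits.

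A history occurs if and only if it is compatible both with the behavior of learner $l$ on $(\omega,u)$ and with that of the remaining system on $(\omega,v)$. Hence
\[
\tilde y_{t,l}=\sum_\tau a_\tau(\omega,u)\,b_\tau(\omega,v)\enspace ,
\]
where $a_\tau\in\{0,\pm1\}$ is the first indicator times the prediction, and $b_\tau\in\{0,1\}$ is the second indicator. In the direct sum of one copy of $L^2(\omega)$ for each $\tau$, take $F(u)=B^{-1/2}(a_\tau(\cdot,u))_\tau$ and $G=B^{1/2}(\E_vb_\tau(\cdot,v))_\tau$.
\end{proof}

In the hard scenarios, the label of $x$ has mean $\alpha h(x)$ for some $h\in H$ and $0<\alpha\le1/2$. Then $h$ is optimal, and
\begin{equation}\label{eq:excess}
L_P-L^*=\frac\alpha2\sum_{t,l}\big(1-\E[\hat y_{t,l}\,h(x_{t,l})]\big)\enspace ,
\end{equation}
where every term is nonnegative. We also need a bound for two product distributions on signs that differ in at most $w$ coordinates, where their means are $\alpha$ and $-\alpha$. For $\alpha=1/(2\sqrt w)$, Pinsker's inequality gives
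\begin{equation}\label{eq:tv}
\mathrm{TV}\le\sqrt{\frac{w\alpha}{2}\ln\frac{1+\alpha}{1-\alpha}}\le\sqrt{1.1\,w\alpha^2}<0.53\enspace .
\end{equation}

If $\Ldim(H)=\infty$, then for every $M$ there are points $\xi_1,\dots,\xi_M$ and hypotheses $h_1,\dots,h_M\in H$ with $h_j(\xi_i)=1$ if and only if $i\ge j$. This result of Shelah is stated in this form by \citet{alon19}, who combine it with Ramsey's theorem to obtain lower bounds for private learning. We use Ramsey's theorem to find a scenario in which a learner can, in effect, use only the relative order of its own instances.

\begin{thm}\label{thm:threshold}
There are absolute constants $c_0>0$ and $T_0$ such that the following holds. Let $\Ldim(H)=\infty$ and $T\ge T_0$, and let $C<\infty$ be arbitrary. If a protocol has $C_P\le C$ in all static homogeneous scenarios, then in one of them
\[
L_P\ge L^*+c_0\,k\,T^{1/4}\enspace .
\]
\end{thm}
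\begin{proof}
We may assume $C>0$. Apply Lemma~\ref{lm:kernel} with $c=CT$, so that $\Pr[\tilde y_{t,l}\ne\hat y_{t,l}]\le1/T$ by Markov's inequality. Put $n=2T^3$, and fix an integer $m\ge8B^2T^4$. Order the points $\xi_1,\dots,\xi_M$ by their indices, where $M$ will be large.

\emph{Step 1: only the order matters.}
A \emph{pattern} consists of $t\in[T]$, $l\in[k]$, a permutation $\pi$ of $[t]$, and labels $y\in\{\pm1\}^{t-1}$. Given a pattern and a set $Y$ of $t$ points, let $F(Y)$ be the feature vector of the observations whose labels are $y$ and whose $s$-th instance is the $\pi(s)$-th smallest point of $Y$.

Color each set of $T+1$ points by the values $\ip{F(Y)}{F(Y')}$, rounded down to multiples of $1/m$, for all patterns and all pairs of its $t$-subsets $Y,Y'$. Subsets are identified by their positions in the set. The number of colors does not depend on $M$. For large $M$, Ramsey's theorem therefore gives $nm+T$ points all of whose $(T+1)$-subsets have the same color. Split the smallest $nm$ of them into consecutive blocks $I_1,\dots,I_n$ of size $m$.

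Fix a pattern. For $i_1<\dots<i_t$, let $\bar F(i_1,\dots,i_t)$ be the average of $F(Y)$ over the sets $Y$ with one point in each of $I_{i_1},\dots,I_{i_t}$. Consider two increasing tuples that differ in a single coordinate, where their blocks are $I$ and $I'$. Fix the points in the other $t-1$ blocks, and let $f_a$ be the feature vector obtained by adding $a\in I\cup I'$. For distinct $a,a'$, the fixed points together with $a$ and $a'$ can be padded to $T+1$ points from above the last block. The two positions of $a$ and $a'$ in this set are always the same. So there is a $\beta\in[-1,1]$ with $\ip{f_a}{f_{a'}}\in[\beta,\beta+1/m)$ for all $a\ne a'$. Let $\epsilon_a$ be $1$ on $I$ and $-1$ on $I'$. Since $\sum_a\epsilon_a=0$,
\[
\Big\|\frac1m\sum_a\epsilon_af_a\Big\|^2=\frac1{m^2}\sum_{a,a'}\epsilon_a\epsilon_{a'}\big(\ip{f_a}{f_{a'}}-\beta\big)\le\frac{2m\cdot2+4m^2/m}{m^2}=\frac8m\enspace .
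\]
Averaging over the fixed points shows that the two values of $\bar F$ are within $\sqrt{8/m}$ of each other. Every increasing tuple can be turned into $(1,\dots,t)$ by at most $t$ such changes, working from left to right. Hence
\begin{equation}\label{eq:order}
\|\bar F(i_1,\dots,i_t)-\bar F(1,\dots,t)\|\le T\sqrt{8/m}\le\frac1{BT}\enspace .
\end{equation}

\emph{Step 2: the scenario.}
Take $h\in H$ that is $-1$ on the first $n/2$ blocks and $+1$ on the others. Put $w=\lceil\sqrt T\rceil$ and $\alpha=1/(2\sqrt w)$. To draw an input, take $U$ uniform on $(0,1]$, take $x$ uniform in $I_{\lceil nU\rceil}$, and give it a label of mean $\alpha h(x)$.

Fix $l$ and $t\ge T/2$. Let $U_1,\dots,U_t$ belong to the inputs of learner $l$, let $\pi(s)$ be the rank of $U_s$ among them, and let $y$ be the first $t-1$ labels. For this pattern, put $\psi(\pi,y)=\ip{\bar F(1,\dots,t)}{G}\in[-1,1]$. The $t$ blocks are distinct except with probability at most $1/(4T)$. When they are distinct, \eqref{eq:order} shows that $\E[\tilde y_{t,l}\mid U_1,\dots,U_t,y]$ is within $1/T$ of $\psi(\pi,y)$. Since $h(x_{t,l})$ is a function of $U_t$,
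\begin{equation}\label{eq:psi}
\E[\hat y_{t,l}\,h(x_{t,l})]\le\E[\psi(\pi,y)\,h(x_{t,l})]+3/T\enspace .
\end{equation}

\emph{Step 3: the order is not enough.}
The number $J=|\{s\le t:U_s\le1/2\}|$ is binomial with parameters $t$ and $1/2$, and it is independent of $\pi$. We have $h(x_{s,l})=1$ if and only if $\pi(s)>J$. For large $T$, Stirling's formula gives $\Pr[J=j]\ge c_1/\sqrt T$ whenever $|j-t/2|\le2w$, with an absolute constant $c_1>0$.

With probability at least $1/\sqrt T$, the rank $r=\pi(t)$ satisfies $|r-t/2|\le w$. Fix such a $\pi$, and pair each $j\in\{r-w,\dots,r-1\}$ with $j+w$. These $w$ pairs are disjoint. The value $h(x_{t,l})$ is $+1$ for $J=j$ and $-1$ for $J=j+w$, while the two conditional distributions of $y$ differ in at most $w$ coordinates. By \eqref{eq:tv},
\[
\E[1-\psi\mid\pi,J=j]+\E[1+\psi\mid\pi,J=j+w]\ge2-2\cdot0.53>0.9\enspace .
\]
Summing over the pairs and averaging over $\pi$ gives $1-\E[\psi\,h(x_{t,l})]\ge0.9\,c_1/\sqrt T$. With \eqref{eq:excess} and \eqref{eq:psi}, for large $T$,
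\[
L_P-L^*\ge\frac\alpha2\cdot\frac{kT}2\Big(\frac{0.9\,c_1}{\sqrt T}-\frac3T\Big)\ge c_0\,k\,T^{1/4}\enspace .\qedhere
\]
\end{proof}

An adaptive protocol has bounded communication for each $k$ and $T$, because $L^*\le kT$. For $k=T$, consistency demands regret $\tO(T)$, whereas Theorem~\ref{thm:threshold} gives $\Omega(T^{5/4})$. Together with Theorem~\ref{thm:upper}, this yields the first characterization.

\begin{crl}\label{crl:hom}
The following are equivalent.
\begin{enumerate}
\item[(i)] $H$ has finite Littlestone dimension.
\item[(ii)] Some protocol for parallel rounds is efficient on all static homogeneous scenarios.
\item[(iii)] Some protocol for sequential rounds is efficient on all homogeneous scenarios.
\end{enumerate}
\end{crl}

\section{A Dichotomy for Heterogeneous Streams}

We now let the distributions differ between learners. The \defemph{margin} $\gamma(H)$ is the largest $\gamma\ge0$ for which there are vectors $w_h$ and $\phi_x$ in the unit ball of a Hilbert space with
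\[
h(x)\ip{w_h}{\phi_x}\ge\gamma\quad\text{for all }h\in H,\ x\in X\enspace .
\]
The Gram matrices of such families of vectors are the positive semidefinite kernels on the disjoint union of $H$ and $X$ with diagonal at most $1$. They form a convex set that is compact in the product topology, so the maximum exists. For $\gamma>\gamma(H)$, compactness also shows that finitely many of the constraints are already infeasible. The minimax theorem then gives a finitely supported distribution $\nu$ on $H\times X$ with
\begin{equation}\label{eq:disc}
\E_{(h,x)\sim\nu}\big[h(x)\ip{w_h}{\phi_x}\big]\le\gamma\quad\text{for all families of vectors in a unit ball}\enspace .
\end{equation}
This is the duality between margin and discrepancy of \citet{linial09}. The upper bound below uses the familiar encoding by random hyperplanes (see, e.g., \citealp{kremer99}). The main point of the theorem is the converse.

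\begin{thm}\label{thm:margin}
\begin{enumerate}
\item[(i)] Let $\gamma(H)>0$ and $m=\lceil5\gamma(H)^{-2}\ln N\rceil$. There is a protocol for sequential rounds that achieves in every scenario
\[
L_P\le L^*+\bigO\big(\sqrt{mL^*}+m\big)\enspace ,\qquad C_P\le\bigO\big(km(L^*+m)\big)\enspace .
\]
For parallel rounds, the same bounds hold with $k+\Delta$ added to the loss.
\item[(ii)] Let $0<C<\infty$ satisfy $(9N)^{100C/k}\,\gamma(H)<1/100$. If a protocol has $C_P\le C$ in all static scenarios, then in one of them
\[
L_P\ge L^*+k\sqrt T/10\enspace .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) Take vectors that attain the margin and scale them to unit length. The shared seed provides independent centered Gaussian processes $Z_1,\dots,Z_m$ on the Hilbert space, whose covariance is the inner product. The code of $x$ is $c=(\sign Z_j(\phi_x))_{j\le m}$, and a report contains it verbatim. Each $e\in\{\pm1\}^m$ defines an expert that votes $\sign\sum_je_jc_j$. We use selective reporting with $A=m$.

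Choose $h$ with $L(h)\le L^*+1$, and put $e_j=\sign Z_j(w_h)$. For each $x$, the products $e_jc_j$ are independent, and each equals $h(x)$ with probability
\[
1-\frac1\pi\arccos\big(h(x)\ip{w_h}{\phi_x}\big)\ge\frac12+\frac{\gamma(H)}\pi\enspace .
\]
By Hoeffding's inequality, this expert differs from $h$ at $x$ with probability at most $\exp(-2m\gamma(H)^2/\pi^2)\le1/N$. Its votes $a_n$ are covered and satisfy $\E\Lambda\le L^*+2$. Lemmas~\ref{lm:hedge} and~\ref{lm:parallel} give the claim.

(ii) Apply Lemma~\ref{lm:kernel} with $c=100C/k$. By Markov's inequality, $\sum_l\Pr[\tilde y_{t,l}\ne\hat y_{t,l}]\le k/100$ for each $t$ in every static scenario. Choose $\gamma>\gamma(H)$ with $B\gamma\le1/100$, and take $\nu$ from \eqref{eq:disc}.

We draw a static scenario at random. First draw $h$ from its marginal under $\nu$. Then draw $x_1,\dots,x_k$ independently from $\nu(\cdot\mid h)$. Learner $l$ receives the instance $x_l$ in every round, with independent labels of mean $\alpha h(x_l)$, where $\alpha=1/(2\sqrt T)$.

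Fix $t$ and $l$. The observations of learner $l$ are given by $x=x_l$ and $y\in\{\pm1\}^{t-1}$. Given $h$, the vector $G$ is independent of these observations. Let $G_h$ be its conditional mean, so that $\|G_h\|\le B$ and $|\ip{F(x,y)}{G_h}|\le1$. Let $q_b$ be the distribution of $y$ when $h(x)=b$. For $b=\pm1$ we have $bq_b=(q_+-q_-)/2+b(q_++q_-)/2$. Therefore
\begin{align*}
\E[\tilde y_{t,l}\,h(x_l)]&=\E_\nu\sum_yh(x)\,q_{h(x)}(y)\,\ip{F(x,y)}{G_h}\\
&\le\mathrm{TV}(q_+,q_-)+\E_\nu\big[h(x)\ip{\phi_x}{G_h}\big]\enspace ,
\end{align*}
where $\phi_x=\sum_y\frac12(q_+(y)+q_-(y))F(x,y)$ lies in the unit ball. By \eqref{eq:tv} and \eqref{eq:disc}, this is at most $0.53+B\gamma\le0.54$. So the average of $\E[\hat y_{t,l}\,h(x_l)]$ over $t$ and $l$ is at most $0.55$. By \eqref{eq:excess}, the regret averaged over the scenarios is at least $0.45\,\alpha kT/2>k\sqrt T/10$.
\end{proof}

If $\gamma(H)=0$, part (ii) applies to every finite $C$. Taking $k=T$ again, we obtain the second characterization.

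\begin{crl}\label{crl:het}
The following are equivalent.
\begin{enumerate}
\item[(i)] $H$ has positive margin.
\item[(ii)] Some protocol for parallel rounds is efficient on all static scenarios.
\item[(iii)] Some protocol for sequential rounds is efficient on all scenarios.
\end{enumerate}
\end{crl}

The two characterizations differ already in Littlestone dimension two. Let $H$ be the class of lines in the projective plane over the algebraic closure of $\mathbb F_2$, where a line labels its own points by $+1$. Two positive points determine the line, so $\Ldim(H)\le2$. For each $q=2^j$, the class contains a plane with $n=q^2+q+1$ points and lines. Subtract $(q+1)/n$ from each entry of its incidence matrix. The resulting matrix has spectral norm $\sqrt q$, its entries have the signs $h(x)$, and their absolute values sum to $2(q+1)q^2$. Pairing it with $(\ip{w_h}{\phi_x})_{h,x}$ gives $2(q+1)q^2\gamma(H)\le n\sqrt q$, so $\gamma(H)\le q^{-1/2}$. Hence $\gamma(H)=0$.

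In static homogeneous scenarios, lines can thus be learned with regret $\tO(\sqrt{kT}+k)$ using reports of $\bigO(\log N)$ bits. In static heterogeneous scenarios, every finite bit budget leaves a worst-case regret of at least $k\sqrt T/10$.

\section{Conclusion}

For binary classes and in the sense of Definition~\ref{df:eff}, adaptivity and consistency can be combined exactly when the Littlestone dimension is finite, provided that the streams share a distribution. Without this proviso, a positive margin is necessary and sufficient. The same two boundaries appear in private learning. Finite Littlestone dimension characterizes learning with approximate differential privacy \citep{alon19,bun20}, and bounded randomized communication complexity, which corresponds to a positive margin, characterizes learning with pure differential privacy \citep{linial09,feldman15}.

Several quantitative questions remain open. The protocol of Section~\ref{sec:upper} is not computationally efficient in general, and its message length and additive loss are exponential in $d$. We do not know whether the logarithm in its leading regret term can be removed, nor whether the exponent $1/4$ in Theorem~\ref{thm:threshold} is tight for thresholds. It would also be useful to extend both characterizations to real-valued predictions.

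\end{document}
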